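# Beyond Prediction Invariance: The Sets of Superefficiency in Regular Parametric Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariates recorded only for labeled subjects do not change the information bound of a semi-supervised problem. Ruan et al. (2026) nevertheless gain efficiency from them by testing a prediction invariance equation for a language model, and their variance can fall below that bound. This raises two questions: (1) On which sets of distributions can the bound be beaten? (2) Must a large gain come from an exact equation? We answer both for a scalar target in regular finite-dimensional models, which include the semi-supervised model on a finite sample space. Performance is measured at each fixed distribution as the sample size grows. Mean squared error can be improved on a set if and only if the set is covered by countably many compact sets that are *porous along the least favorable direction*. The same condition governs the shortening of pointwise valid confidence intervals. This replaces Le Cam's measure-zero condition by a characterization. A risk reduction above a universal threshold of about 52% is confined to countably many Lipschitz hypersurfaces, and the threshold is sharp. As $\gamma\to0$, the smallest codimension of a set carrying a relative risk reduction $\gamma$ is asymptotic to $(\ln2)^{-1}\sqrt{2\gamma/\ln(1/\gamma)}$. For the mean of a bounded label with arbitrary unstructured covariates, the corresponding restrictions hold along every least favorable curve.

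## 1. Introduction

### 1.1. Motivation and our contributions

Semi-supervised inference combines a small labeled sample with a larger unlabeled one. Ruan et al. (2026) consider samples collected under different protocols, so that some covariates $U$ exist only in the labeled sample. Their method, LASS, asks a language model to predict the label with and without $U$. It tests whether the two predictions agree on average in a region of covariate space, and uses the richer prediction where they do.

The resulting variance can be smaller than the information bound (Section 2.2). Such a gain is an instance of superefficiency, and prediction invariance is one hypothesis that permits it. To know how much more can be extracted from mismatched covariates, we need to know all such hypotheses.

Classical theory leaves this open. Hodges' construction gives gains on smooth lower-dimensional sets, and Le Cam (1953) showed that gains are confined to Lebesgue null sets. To our knowledge, no characterization of the sets that occur was available.

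We prove three results for regular finite-dimensional models. They cover arbitrary estimators, with or without a limiting distribution.

1. *A characterization of the sets that admit a gain.* Theorem 4.2 gives one geometric condition that is necessary and sufficient, both for mean squared error and for pointwise valid intervals. An explicit estimator attains a gain whenever the condition holds.

2. *A sharp threshold above which gains require an equation.* By Theorem 4.3, a relative risk below $v_*\approx0.480$ forces the distribution to satisfy one of countably many Lipschitz equations. For the relative width of a 95% interval, the threshold is about $0.839$. Neither constant can be increased.

3. *The exact asymptotic cost of a small gain.* Theorem 4.4 determines the smallest codimension compatible with a small relative gain, including the leading constant. It also bounds the volume on which a gain can persist over a finite range of sample sizes.

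### 1.2. Related literature

*Semi-supervised inference.* Information bounds and efficient procedures are developed by Robins et al. (1994), Zhang et al. (2019) and Berrett (2024). Angelopoulos et al. (2023) use black-box predictions, and Lee & Kim (2026) study when their method attains the bound. Our subject is what can happen below the bound.

*Superefficiency.* Van der Vaart (1997) reviews the measure-zero theorem of Le Cam (1953) and Bahadur (1964). Barron & Hengartner (1998) give an information-theoretic proof. In the Gaussian location model, Wu & Verdú (2011) bound the information dimension of a prior by its upper limiting normalized Bayes risk. That tradeoff between gain and codimension is linear. We show that a gain at every point costs much more.

The closest work is Vovk (2009). For one-dimensional models and a criterion based on far tail probabilities, he proves that superefficiency is confined to a countable set. He also notes that an uncountable example of Le Cam uses a different criterion. The first half of Theorem 4.3 builds on his idea of comparing two nearby points. Our interval threshold tends to one as the confidence level tends to one, in agreement with his result.

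*Restricted normal means.* We use Brown's (1971) identity for the Bayes risk, the two-point risk of Casella & Strawderman (1981), and the prior of Levit (1980) and Bickel (1981) for a long interval. Two ideas come from harmonic analysis: band-limited minorants of Beurling–Selberg type, and averaging over translates of a lattice, as in the extremal problem of Babenko (1984).

## 2. Problem setup

### 2.1. Statistical setup with notations

At sample size $n$, the data have law $\mathbb P_{n,\vartheta}$, where $\vartheta$ lies in a nonempty open set $\Theta\subset\mathbb R^d$. The target is a scalar $\beta(\vartheta)$. With information matrix $\mathcal I(\vartheta)$, the information bound and the *least favorable direction* are
$$
V=\nabla\beta^\top\mathcal I^{-1}\nabla\beta,\qquad e=\mathcal I^{-1}\nabla\beta/\sqrt V .
$$
The integral curves of $e$ are the *least favorable curves*. Under Assumption 4.1 below, the flow-box theorem gives local $C^1$ coordinates $(\beta,\eta)\in\mathbb R\times\mathbb R^{d-1}$ in which $\eta$ is constant along these curves. We call them *orthogonal charts*, after Cox & Reid (1987).

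The *relative risk* of an estimator sequence $T_n$ is
$$
r(\vartheta)=\limsup_{n\to\infty}\frac{n\,\mathbb E_\vartheta\{T_n-\beta(\vartheta)\}^2}{V(\vartheta)} .
$$
Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. Fix $\alpha\in(0,1/2)$, and put $z=\Phi^{-1}(1-\alpha/2)$ and $z_*=\Phi^{-1}(1-\alpha)$. A sequence of intervals $C_n$ is *pointwise valid* if $\liminf_n\mathbb P_\vartheta\{\beta(\vartheta)\in C_n\}\ge1-\alpha$ for every $\vartheta$. Its *relative width* is
$$
w(\vartheta)=\inf\Big\{c>0:\ \mathbb P_\vartheta\big(|C_n|>2cz\sqrt{V(\vartheta)/n}\,\big)\to0\Big\}.
$$
The efficient estimator and its Wald interval have $r=w=1$.

**Definition 2.1.** A compact set $F\subset\Theta$ is *porous* if there is $p\in(0,1)$ such that, for all $\vartheta\in F$ and $0<s\le p$,
$$
\max_{0\le t\le s}\operatorname{dist}\big(\vartheta+t\,e(\vartheta),F\big)\ge ps .
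$$

Thus every short move from $F$ in the least favorable direction meets a hole of comparable size.

### 2.2. A concrete example: Prediction invariance

Write $W=(X,Z)$ for the shared covariates. We observe $n$ copies of $(W,U,Y)$ and $N$ independent copies of $W$, with $n/(n+N)\to\rho\in(0,1]$. Suppose $(W,U,Y)$ ranges over a finite set, and let $\vartheta$ be its vector of positive cell probabilities, with one cell omitted. The target may be a mean or a generalized linear model coefficient.

The likelihood factors into the laws of $W$, of $Y$ given $W$, and of $U$ given $(W,Y)$. The target does not involve the last factor, so $V$ is the same whether or not $U$ is recorded.

A language model supplies predictions $Y^*_{xz}$ from $W$ and $Y^*_{xzu}$ from $(W,U)$. Prediction invariance on a region $\mathcal A$ is the equation
$$
\Delta(\vartheta):=\mathbb E_\vartheta\big[\mathbf 1\{X\in\mathcal A\}(Y^*_{xzu}-Y^*_{xz})\big]=0 .
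$$
For example, let $X$ be constant, let $Y$ and $Z$ be independent fair coins, and let $Y^*_{xzu}=U=Y$ and $Y^*_{xz}=Z$. With population weights, LASS averages the $n$ labels and the $N$ unlabeled predictions. Its variance is $1/\{4(n+N)\}$, while $V=1/4$. Its relative risk is therefore $\rho$.

## 3. Method

Both constructions below modify efficient estimators $\hat\vartheta_n$ and $\hat\beta_n$.

### 3.1. Gains on porous sets

Let $F_1,F_2,\ldots$ be nonempty compact porous sets with constants $p_j$. For $\zeta\sim N(0,\mathcal I(\vartheta)^{-1})$, write
$$
\zeta=\xi e+\zeta',\qquad \xi=\nabla\beta^\top\zeta/\sqrt V .
$$
Then $\xi$ is standard normal and independent of $\zeta'$.

Put $\bar e_j=\max(1,\max_{F_j}|e|)$ and $c_j=p_j/(2\bar e_j)$. Choose $R_j$ such that
$$
\mathbb P\{(|\xi|+z)\bar e_j+|\zeta'|>R_j\}\le c_j/4\quad\text{for all }\vartheta\in F_j, \tag{1}
$$
and set $s_j=(4R_j+2)/p_j$. Finally, choose weights $\epsilon_j>0$ with
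$$
\sum_j\epsilon_j s_j^2c_j^{-1}\max\big(1,\max_{F_j}V^{-1/2}\big)\le\epsilon_0, \tag{2}
$$
where $\epsilon_0\le1/2$ is a sufficiently small constant depending only on $\alpha$.

**Algorithm 1.** CORRECTION ALONG THE LEAST FAVORABLE DIRECTION

1. **Proximity:** Define $a_{nj}(x)=\min\{1,(R_j+1-\sqrt n\operatorname{dist}(x,F_j))_+\}$.
2. **Estimate:**
$$
T_n=\hat\beta_n+\frac1{\sqrt n}\sum_j\epsilon_j\int_0^{s_j}\Big(1-\frac t{s_j}\Big)\,a_{nj}\Big(\hat\vartheta_n+\frac{t\,e(\hat\vartheta_n)}{\sqrt n}\Big)\,dt .
$$
3. **Estimated gain:** $\hat\Gamma_n=V(\hat\vartheta_n)^{-1/2}\sum_j\epsilon_jc_j\mathbf 1\{\operatorname{dist}(\hat\vartheta_n,F_j)\le n^{-1/4}\}$.
4. **Interval:** $C_n=\big[T_n\pm z(1-\hat\Gamma_n/4)_+\{V(\hat\vartheta_n)/n\}^{1/2}\big]$.

The integral measures how much of a neighborhood of $F_j$ lies just ahead of the estimate. Near $F_j$, porosity makes it decrease as the estimate moves forward. The correction is therefore negatively correlated with the error of $\hat\beta_n$.

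### 3.2. Gains on Cantor sets

Let $D_p\subset[0,1]$ be the Cantor set obtained by repeatedly deleting the open middle fraction $p$ of each interval. Fix $\vartheta_0$ and put $\sigma_n^2=V(\vartheta_0)/n$. In an orthogonal chart near $\vartheta_0$, let $F$ be the product of a small affine copy $D$ of $D_p$ and a small closed cube. Its Hausdorff dimension is
$$
\dim_HF=d-1+\frac{\ln2}{\ln\{2/(1-p)\}} . \tag{3}
$$
Let $x+g_n(x)$ be the nearly minimax rule of Lemma A.1 for a normal mean restricted to $D/\sigma_n$. Set
$$
T_n=\hat\beta_n+\sigma_ng_n(\hat\beta_n/\sigma_n)\,\mathbf 1\{\operatorname{dist}(\hat\vartheta_n,F)\le n^{-1/4}\}. \tag{4}
$$
This family shows that Theorem 4.3 is sharp as $p\to1$ and that Theorem 4.4 is sharp as $p\to0$.

## 4. Theoretical investigation

**Assumption 4.1 (Regularity conditions).**

1. **Smoothness.** The function $\beta$ is $C^2$ with nonzero gradient, and $\mathcal I$ is $C^1$ and positive definite. For each $n$, the map $\vartheta\mapsto\mathbb P_{n,\vartheta}$ is continuous in total variation.
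2. **Uniform local asymptotic normality.** Whenever $n_k\to\infty$ and $\vartheta_k\to\vartheta\in\Theta$, there are statistics $S_k\Rightarrow N(0,\mathcal I(\vartheta))$ under $\mathbb P_{n_k,\vartheta_k}$ such that, for all $u_k\to u$,
$$
\log\frac{d\mathbb P_{n_k,\vartheta_k+u_k/\sqrt{n_k}}}{d\mathbb P_{n_k,\vartheta_k}}=u^\top S_k-\tfrac12u^\top\mathcal I(\vartheta)u+o_p(1).
$$
3. **An efficient estimator.** There are estimators $\hat\vartheta_n\in\Theta$ and $\hat\beta_n$ such that, at each $\vartheta$, we have $\sqrt n(\hat\vartheta_n-\vartheta)\Rightarrow N(0,\mathcal I^{-1})$, $\mathbb P\{\hat\beta_n=\beta(\hat\vartheta_n)\}\to1$ and $n\mathbb E(\hat\beta_n-\beta)^2\to V$.

These conditions hold in Section 2.2 on any open set where the target is $C^2$ with nonzero gradient. Condition 2 follows from Taylor's formula and Lindeberg's theorem. For condition 3, use maximum likelihood, with a default value when it falls outside $\Theta$, and truncate $\beta(\hat\vartheta_n)$ to $[-n,n]$. Our impossibility statements use only conditions 1 and 2.

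**Theorem 4.2 (Characterization).** *Under Assumption 4.1, the following are equivalent for any $S\subset\Theta$.*

*(i) Some estimator has $r<1$ on $S$.*

*(ii) Some pointwise valid interval has $w<1$ on $S$.*

*(iii) The set $S$ is covered by countably many compact porous sets.*

*Moreover, the sets of the form $\{r<1\}$ are exactly the countable unions of compact porous sets. Algorithm 1 gives a pointwise valid interval, has $r<1$ and $w<1$ on $\bigcup_jF_j$, and has $r=w=1$ elsewhere.*

Prediction invariance is a simple case: compact subsets of $\{\Delta=0,\ \nabla\Delta^\top e\ne0\}$ are porous.

The criterion is not one of size. By Theorem 4.4(b), a countable union of admissible sets can have Hausdorff dimension $d$. In the other direction, take the normal location model, and let $S\subset[0,1]$ consist of the numbers whose binary digits vanish outside the positions $\bigcup_k[k^3,k^3+k]$. This compact set has dimension zero. Each nonempty relatively open part contains arithmetic progressions of vanishing diameter with arbitrarily many terms, so it lies in no porous set. By Baire's theorem, no estimator has $r<1$ throughout $S$.

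To describe large gains, define
$$
v_*=\sup_{m>0}\ m^2e^{-m^2/2}\int\frac{\varphi(x)}{\cosh(mx)}\,dx .
$$
Numerical integration gives $v_*\approx0.480$. The proofs do not use this value.

**Theorem 4.3 (Large gains require an equation).** *Suppose Assumption 4.1 holds.*

*(a) For any estimator, $\{r<v_*\}$ is covered by countably many graphs $\{\beta=\Psi(\eta)\}$, each in an orthogonal chart and with $\Psi$ Lipschitz. The same holds for $\{w<z_*/z\}$ for any pointwise valid interval. When $d=1$, these sets are countable.*

*(b) For each $v\in(v_*,1)$, some estimator has $r\le1$ everywhere and $r\le v$ on a compact set of Hausdorff dimension greater than $d-1$. For each $c\in(z_*/z,1)$, some pointwise valid interval has $w\le1$ everywhere and $w\le c$ on such a set.*

The sets in (b) cannot be covered as in (a), so both thresholds are exact. For small gains, put
$$
\kappa(\gamma)=\frac1{\ln2}\sqrt{\frac{2\gamma}{\ln(1/\gamma)}} .
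$$

**Theorem 4.4 (The cost of a small gain).** *For each $\epsilon\in(0,1)$ there is $\gamma_0>0$ such that the following hold for all $0<\gamma<\gamma_0$ and all models satisfying Assumption 4.1.*

*(a) For any estimator, the packing and Hausdorff dimensions of $\{r\le1-\gamma\}$ are at most $d-(1-\epsilon)\kappa(\gamma)$. Furthermore, for compact $K\subset\Theta$ and $1\le n_1\le n_2$,*
$$
\operatorname{Vol}\Big\{\vartheta\in K:\ \max_{n_1\le n\le n_2}\frac{n\mathbb E_\vartheta(T_n-\beta)^2}{V}\le1-\gamma\Big\}\le C\Big(\frac{n_1}{n_2}\Big)^{(1-\epsilon)\kappa(\gamma)/2},
$$
*where $C$ does not depend on the estimator, $n_1$ or $n_2$.*

*(b) Some estimator has $r\le1$ everywhere and $r\le1-\gamma$ on a compact set of Hausdorff dimension at least $d-(1+\epsilon)\kappa(\gamma)$.*

The formula has three ingredients. In units of the standard error, confining the target to an interval of length $L$ gains about $4\pi^2/L^2$. A hole acts as a boundary of such an interval once its length exceeds about $2\pi/\sqrt{\ln L}$. Cutting out a fraction $p$ at every binary subdivision costs about $p/\ln2$ in dimension.

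We finally allow $W$ and $U$ to take values in arbitrary measurable spaces. Let $Y$ be bounded with positive variance, and let $\beta=\mathbb E_PY$. Define $r$ and $w$ relative to the semiparametric bound
$$
V(P)=\mathbb E_P\operatorname{Var}(Y\mid W)+\rho\operatorname{Var}_P\mathbb E(Y\mid W).
$$
This model is partitioned into the curves
$$
dP_t\propto e^{tY}\{\mathbb E_P(e^{tY}\mid W)\}^{\rho-1}\,dP,\qquad t\in\mathbb R .
$$

**Corollary 4.5 (Unstructured covariates).** *In this model, consider any estimator and any pointwise valid interval, which may use $U$ and any fixed language model. Along each curve, $\{t:r(P_t)<1\}$ and $\{t:w(P_t)<1\}$ are covered by countably many compact porous sets. The sets $\{t:r(P_t)<v_*\}$ and $\{t:w(P_t)<z_*/z\}$ are countable. Theorem 4.4(a) holds along each curve with $d=1$.*

## 5. Discussion

In regular finite-dimensional models, exact equations such as prediction invariance account for all risk reductions beyond $1-v_*$ of the information bound. Smaller reductions are possible on a larger class of sets, described by porosity.

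Our guarantees, like those of Ruan et al. (2026), hold at each fixed distribution. They are not uniform, and superefficiency has a known cost in local maximum risk (Hájek, 1972). The Cantor estimators establish sharpness and are not proposed for practice.

Two questions remain open. We have not determined the largest dimension for each intermediate value of the gain. In the infinite-dimensional model, we prove only necessary conditions.

## A. Preliminary results

Throughout, $\xi$ is standard normal, and $|E|$ denotes the Lebesgue measure of a set $E$. Constants $C$ may change from line to line.

### A.1. Restricted normal means

For nonempty compact $H\subset\mathbb R$, let
$$
\mathsf R(H)=\inf_t\sup_{h\in H}\mathbb E\{t(h+\xi)-h\}^2 .
$$
For a prior $\mu$, put $f=\mu*\varphi$ and $\mathsf J(\mu)=\int f'^2/f$. Brown's identity states that the Bayes rule is $x+f'(x)/f(x)$ and that its Bayes risk is $1-\mathsf J(\mu)$.

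Suppose $H$ and $H'$ lie in an interval of length $D\ge1$, and each point of $H'$ is within $\epsilon$ of $H$. Then
$$
\mathsf R(H')\le\mathsf R(H)+3D^2\epsilon . \tag{5}
$$
Indeed, rules may be restricted to that interval. The loss is then at most $D^2$ and is $2D$-Lipschitz in $h$. Shifting the mean by $\epsilon$ changes the law by at most $\epsilon$ in total variation.

The density $(2/L)\sin^2(\pi x/L)$ on $[0,L]$ has Fisher information $4\pi^2/L^2$, and convolution does not increase Fisher information. Hence $\mathsf R([0,L])\ge1-4\pi^2/L^2$. By (5), finite sets have $\mathsf R$ arbitrarily close to one.

For $H=\{-m,m\}$, the Bayes rule $m\tanh(mx)$ for the uniform prior has constant risk. Since $f(x)=\varphi(x)e^{-m^2/2}\cosh(mx)$, computing that risk gives
$$
v_*=\sup_{m>0}\mathsf R(\{-m,m\}). \tag{6}
$$

**Lemma A.1.** *For every $\epsilon>0$ there is $C_\epsilon$ with the following property. For every nonempty compact $H$, some function $g$, bounded by $C_\epsilon$ and $C_\epsilon$-Lipschitz, satisfies*
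$$
\sup_{h\in H}\mathbb E\{\xi+g(h+\xi)\}^2\le1-\inf_{\mu(H)=1}\mathsf J(\mu)+\epsilon .
$$
*In particular, $\mathsf R(H)=1-\inf_{\mu(H)=1}\mathsf J(\mu)$.*

*Proof.* Fix $\mu$, draw $h\sim\mu$, and put $X=h+\xi$. Let $g^*=f'/f=-\mathbb E(\xi\mid X=\cdot)$. For $M\ge2$, define
$$
A=\{x:\mathbb E(e^{\xi^2/4}\mid X=x)\le M\}.
$$
Markov's inequality gives $\mathbb P(X\notin A)\le\sqrt2/M$. Jensen's inequality gives $|g^*|\le2\sqrt{\ln M}$ on $A$.

For $x\in A$ and $|t|\le1$, the posterior at $x+t$ is the posterior at $x$ tilted by $e^{-t(x-h)}$. Its variance is at most
$$
\mathbb E(\xi^2e^{|\xi|}\mid X=x)\,\mathbb E(e^{|\xi|}\mid X=x)\le CM^2 .
$$
The derivative of $g^*$ is the posterior variance minus one. So $g^*|_A$ is Lipschitz with a constant depending only on $M$. Extend it to $\mathbb R$ with the same constant, and truncate at $\pm2\sqrt{\ln M}$ to obtain $g$.

Since $\mathbb Eg^*(X)^4\le3$, the excess Bayes risk of $x+g(x)$ is
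$$
\mathbb E(g-g^*)^2(X)\le8\sqrt2\,M^{-1}\ln M+2(3\sqrt2/M)^{1/2}.
$$
This is at most $\epsilon$ for large $M$, uniformly in $\mu$.

The functions with a given bound and Lipschitz constant form a convex set that is compact under locally uniform convergence. The Bayes risk is continuous and convex in $g$, and weakly continuous and affine in $\mu$. The minimax theorem therefore supplies one $g$ for all $\mu$. $\square$

### A.2. Passing to the Gaussian problem

Write $\mathcal E_n=\sqrt{n/V(\vartheta)}\,\{T_n-\beta(\vartheta)\}$ for the normalized error at the true parameter. We say that points $\vartheta_{k,h}$ *realize* a finite set $H\subset\mathbb R$ at sample sizes $n_k\to\infty$ if, for some $\vartheta_k\to\vartheta\in\Theta$,
$$
\sqrt{n_k}\,(\vartheta_{k,h}-\vartheta_k)\to h\,e(\vartheta)\qquad(h\in H).
$$
In an orthogonal chart, this means that the scaled differences tend to $(h\sqrt{V(\vartheta)},0)$.

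**Lemma A.2.** *In this situation, for any statistics based on the samples of size $n_k$,*
$$
\liminf_k\max_{h\in H}\mathbb E_{\vartheta_{k,h}}\mathcal E_{n_k}^2\ge\mathsf R(H).
$$
*If $H$ is an arithmetic progression with $M$ terms and spacing $2m$, and $0<x<m$, then*
$$
\liminf_k\max_{h\in H}\mathbb P_{\vartheta_{k,h}}(|\mathcal E_{n_k}|>x)\ge2(1-1/M)\Phi(-m).
$$

*Proof.* Since $e^\top\mathcal Ie=1$, Assumption 4.1.2 shows that the experiments converge to $\{N(h,1):h\in H\}$. Pass to a subsequence that attains the lower limit and along which $\sqrt{n_k/V(\vartheta)}\{T_{n_k}-\beta(\vartheta_k)\}$ converges in law in $[-\infty,\infty]$ under every $h$.

By the asymptotic representation theorem (van der Vaart, 1998, Theorem 9.3), these limits are the laws of one randomized rule $t$ in the Gaussian experiment. Since $\nabla\beta^\top e=\sqrt V$, we have $\mathcal E_{n_k}\Rightarrow t-h$.

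The first claim follows from the portmanteau theorem and Jensen's inequality. For the second, the interval $[t-x,t+x]$ contains at most one point of $H$. Under the uniform prior, the best rule for identifying $h$ picks the nearest point, and it errs with probability $2(1-1/M)\Phi(-m)$. Apply the portmanteau theorem again. $\square$

Fix a countable cover of $\Theta$ by compact sets $K$, each inside an orthogonal chart. For an estimator, define
$$
F(K,n_0,v)=\{\vartheta\in K:\ \mathbb E_\vartheta\mathcal E_n^2\le v\text{ for all }n\ge n_0\}.
$$
For an interval, let $T_n$ be its midpoint, or zero if there is none, and define
$$
F'(K,n_0,x,\alpha')=\{\vartheta\in K:\ \mathbb P_\vartheta(|\mathcal E_n|>x)\le\alpha'\text{ for all }n\ge n_0\}.
$$
Both risks are lower semicontinuous in $\vartheta$ by Assumption 4.1.1, so these sets are compact. From the definitions, for any pointwise valid interval and any $\alpha'>\alpha$,
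$$
\{r<v_0\}=\bigcup_{K,\ n_0,\ v\in\mathbb Q,\ v<v_0}F(K,n_0,v),\qquad
\{w<x/z\}\subset\bigcup_{K,\ n_0}F'(K,n_0,x,\alpha'). \tag{7}
$$

## B. Proof of Theorem 4.2

### B.1. Necessity

Suppose a compact set $F$ is not porous. For each $k\ge2$ there are $\vartheta_k\in F$ and $s_k\le1/k$ such that the segment $\vartheta_k+[0,s_k]e(\vartheta_k)$ lies within $s_k/k$ of $F$. Pass to a subsequence along which $\vartheta_k$ converges.

Given a finite $H\subset[0,D]$, put $n_k=\lceil D^2/s_k^2\rceil$. Let $\vartheta_{k,h}$ be a point of $F$ nearest to $\vartheta_k+he(\vartheta_k)/\sqrt{n_k}$. These points realize $H$.

Choosing $H$ with $\mathsf R(H)>v$ in Lemma A.2 shows that $F(K,n_0,v)$ is porous whenever $v<1$.

For $0<x<z$, choose $m\in(x,z)$, and then $M$ and $\alpha'$ with $\alpha<\alpha'<2(1-1/M)\Phi(-m)$. Lemma A.2 shows that $F'(K,n_0,x,\alpha')$ is porous.

By (7), with $x$ ranging over the rationals, both (i) and (ii) imply (iii). Also, $\{r<1\}$ is itself a countable union of compact porous sets.

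### B.2. Sufficiency

Apply Algorithm 1 and fix $\vartheta$. Let $\mathcal J=\{j:\vartheta\in F_j\}$ and $\epsilon_j'=\epsilon_j/\sqrt{V(\vartheta)}$, and put
$$
\Gamma=\sum_{j\in\mathcal J}\epsilon_j'c_j,\qquad\Sigma=\sum_{j\in\mathcal J}\epsilon_j's_j .
$$
The Cauchy–Schwarz inequality and (2) give $\Sigma^2\le\epsilon_0\Gamma$. Since $\Gamma\le\Sigma$, we also have $\Sigma\le\epsilon_0$.

By (2), $\sqrt n(T_n-\hat\beta_n)$ is bounded. Each term with $j\notin\mathcal J$ vanishes with probability tending to one, because $F_j$ is closed. By dominated convergence, the sum of those terms is $o_p(1)$, and $\hat\Gamma_n\to\Gamma$ in probability. If $\mathcal J$ is empty, this proves that $r=w=1$ and that coverage tends to $1-\alpha$.

Now suppose $\mathcal J$ is nonempty. With $e=e(\vartheta)$, define
$$
\tilde a_{nj}(u)=a_{nj}(\vartheta+u/\sqrt n),\qquad
g_{nj}(u)=\int_0^{s_j}(1-t/s_j)\,\tilde a_{nj}(u+te)\,dt,
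$$
and $G_n=\sum_{j\in\mathcal J}\epsilon_j'g_{nj}$. Each $\tilde a_{nj}$ is 1-Lipschitz, so $G_n$ is bounded by $\Sigma$ and is $\Sigma$-Lipschitz. Consequently, the bounded-Lipschitz distance between the laws of $\mathcal E_n$ and $\xi+G_n(\xi e+\zeta')$ tends to zero.

The squares of both variables are uniformly integrable. The second variable has a uniformly bounded density, since its derivative in $\xi$ is at least $1/2$. We may therefore use it to compute both risk and coverage, up to $o(1)$.

Integration by parts gives the derivative in direction $e$:
$$
\partial_eg_{nj}(u)=-\tilde a_{nj}(u)+\frac1{s_j}\int_0^{s_j}\tilde a_{nj}(u+te)\,dt\ \in[-1,1].
$$
Let $|u|\le R_j$, so that $\tilde a_{nj}(u)=1$. For large $n$, porosity gives $t_0\in[0,s_j]$ with
$$
\sqrt n\operatorname{dist}(\vartheta+t_0e/\sqrt n,F_j)\ge p_js_j .
$$
If $|t-t_0|\le c_js_j$, the corresponding scaled distance at $u+te$ is at least $p_js_j/2-R_j=R_j+1$. Hence $\tilde a_{nj}(u+te)=0$ for at least a fraction $c_j$ of $t\in[0,s_j]$, and $\partial_eg_{nj}(u)\le-c_j$.

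Using (1) and summing over $j$, we obtain
$$
\mathbb E\,\partial_eG_n(\xi e+\zeta')\le-\Gamma/2+o(1),\qquad
\sup_{|t|\le z}\mathbb E\,\partial_eG_n(te+\zeta')\le-\Gamma/2+o(1). \tag{8}
$$

*Risk.* Gaussian integration by parts in $\xi$ gives
$$
\mathbb E(\xi+G_n)^2=1+2\mathbb E\,\partial_eG_n+\mathbb EG_n^2\le1-\Gamma+\epsilon_0\Gamma+o(1).
$$
Thus $r(\vartheta)\le1-\Gamma/2<1$.

*Coverage.* Put $z'=z(1-\Gamma/4)$. Given $\zeta'$, let $l<u$ be the preimages of $-z'$ and $z'$ under the increasing map $t\mapsto t+G_n(te+\zeta')$. Then
$$
u=z'-G_n(ze+\zeta')+O(\Sigma^2),\qquad l=-z'-G_n(-ze+\zeta')+O(\Sigma^2),
$$
with constants depending only on $z$. Taylor's formula gives
$$
\Phi(u)-\Phi(l)=1-\alpha-\varphi(z)\Big\{\frac{z\Gamma}2+\int_{-z}^z\partial_eG_n(te+\zeta')\,dt\Big\}+O(\Sigma^2).
$$
By (8), the expectation is at least $1-\alpha+\{z\varphi(z)/2-C\epsilon_0\}\Gamma-o(1)$. For small $\epsilon_0$ the interval is valid, and $w(\vartheta)=1-\Gamma/4<1$. $\square$

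## C. Proof of Theorem 4.3

### C.1. Large gains

Let $F$ be either $F(K,n_0,v)$ with $v<v_*$, or $F'(K,n_0,x,\alpha')$ with $0<x<z_*$ and $\alpha<\alpha'<\Phi(-x)$. We claim that, for some $C$, any two points of $F$ within distance $1/C$ satisfy
$$
|\beta-\beta'|\le C|\eta-\eta'| .
$$
Otherwise there are pairs in $F$ converging to some $\vartheta$, with $\beta_k'>\beta_k$ and $|\eta_k'-\eta_k|=o(\beta_k'-\beta_k)$. For any $m>0$, these pairs realize $\{0,2m\}$ at the sample sizes
$$
n_k=\lceil4m^2V(\vartheta)/(\beta_k'-\beta_k)^2\rceil .
$$
In the first case, use (6) to choose $m$ with $\mathsf R(\{0,2m\})>v$. In the second, choose $m>x$ with $\Phi(-m)>\alpha'$. Either choice contradicts Lemma A.2, and the claim follows.

Split $F$ into finitely many pieces of diameter at most $1/C$. On each piece, $\beta$ is a Lipschitz function of $\eta$, which extends to $\mathbb R^{d-1}$ by McShane's theorem. Together with (7), this proves (a).

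### C.2. Sharpness

Put $v(p)=\sup_{s>0}\mathsf R(sD_p)$.

**Lemma C.1.** *For any $v>v(p)$, the estimator (4) can be chosen to have $r\le v$ on $F$ and $r=1$ off $F$.*

*Proof.* Fix $\epsilon<v-v(p)$, and take $g_n$ from Lemma A.1 with $H=D/\sigma_n$. The functions $g_n$ are uniformly bounded, and the indicator in (4) tends in probability to $\mathbf 1\{\vartheta\in F\}$. So $r=1$ off $F$.

For $\vartheta\in F$, put $\omega^2=V(\vartheta)/V(\vartheta_0)$. By Assumption 4.1.3, $(\hat\beta_n-\beta)/\sigma_n$ converges to $\omega\xi$ in quadratic Wasserstein distance. The Lipschitz bound on $g_n$ gives
$$
\omega\sqrt{r(\vartheta)}\le\sqrt{v(p)+\epsilon}+(1+C_\epsilon)|\omega-1| .
$$
The constant $C_\epsilon$ does not depend on $D$. Taking $F$ close enough to $\vartheta_0$ proves the lemma. $\square$

Let $\lambda=(1-p)/2\to0$. Given $s$, consider the first generation in the construction of $sD_p$ whose intervals have length $\ell\le\lambda^{-1/4}$. Distinct intervals of this generation are separated by more than $p\lambda^{-1/4}$. Within each one, every point of $sD_p$ is within $\lambda^{3/4}$ of an endpoint. By (5) and (6), each such piece has minimax risk at most $v_*+3\lambda^{1/4}$.

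Select the interval nearest to the observation and apply a nearly minimax rule for its piece, with values in that interval. A wrong selection requires $|\xi|\ge p\lambda^{-1/4}/2$, and the error is then at most $2|\xi|+\ell$. Hence $v(p)\le v_*+o(1)$. Lemma C.1 and (3) prove the first assertion of (b).

For intervals, choose $x\in(z_*,cz)$. Select the nearest generation interval as before. Report an interval of half-width $x$, centered at its midpoint if $\ell\le2x$, and at its endpoint nearest to the observation otherwise.

For small $\lambda$, this rule covers the true point whenever the noise lies in
$$
(-p\lambda^{-1/4}/2,\ x-\lambda^{3/4})
$$
or in its reflection, according as the true point is near a left or a right endpoint. This event has probability tending to $\Phi(x)>1-\alpha$.

Fix a small $\lambda$. When $\operatorname{dist}(\hat\vartheta_n,F)\le n^{-1/4}$, apply the rule to $\hat\beta_n/\sigma_n$ and $D/\sigma_n$, and rescale. Otherwise report the Wald interval. If $F$ is close enough to $\vartheta_0$, the result is pointwise valid, with $w\le c$ on $F$ and $w=1$ elsewhere. $\square$

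## D. Proof of Theorem 4.4

Fix $\delta\in(0,1/10)$. All $o(1)$ terms below refer to $L\to\infty$ and depend only on $\delta$. Put
$$
h_\pm=(1\pm\delta)\,\frac{2\pi}{\sqrt{\ln L}} .
$$

### D.1. Small holes give no additional gain

**Lemma D.1.** *Let $B\subset[0,L]$ be compact, and let $E=[0,L]\setminus B$. Suppose $|E|\le L^\delta$, and suppose $|E\cap J|<h_-$ for each interval $J\subset[0,L]$ of length $2\ln^2L$. Then, for large $L$,*
$$
\mathsf R(B)\ge1-(1+\delta)4\pi^2/L^2 .
$$

*Proof.* Put $b=\ln L$. Let $q$ be the squared-sine density on $[2b^2,L-2b^2]$. Its Fisher information is $(1+o(1))4\pi^2/L^2$, and $q\le3/L$.

For $a$ in its support, let $J_a=[\lfloor a\rfloor-b^2,\lfloor a\rfloor+b^2]$. Set $h_a=h_-/2$ if $|E\cap J_a|<h_-/2$, and $h_a=h_-$ otherwise. The values of $a$ of the second kind have measure at most $2(2b^2+1)L^\delta/h_-$.

In either case $|E\cap J_a|<h_a$. The image of $E\cap J_a$ modulo $h_a$ therefore misses some point, so some lattice $x_a+h_a\mathbb Z$ avoids $E\cap J_a$. Choose $x_a$ to depend only on $\lfloor a\rfloor$.

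Write $\varphi_s$ for the $N(0,s^2)$ density. Let $\mu_a$ put mass $h_a\varphi_b(y-a)$ at each point $y$ of this lattice, and let $\mu=\int\mu_a\,q(a)\,da$.

Put $\bar b^2=b^2+1$, $\tau^2=b^2/\bar b^2$ and $\Omega_a=2\pi/h_a$. Completing the square and applying Poisson summation gives
$$
(\mu_a*\varphi)(x)=\varphi_{\bar b}(x-a)\{1+\chi_a(x)\},
$$
$$
\chi_a(x)=2\sum_{k\ge1}e^{-k^2\tau^2\Omega_a^2/2}\cos\big[k\Omega_a\{a+\tau^2(x-a)-x_a\}\big].
$$
Thus $|\chi_a|+|\chi_a'|\le\epsilon_a:=C\Omega_ae^{-\tau^2\Omega_a^2/2}$. For $a$ of the first kind, $\epsilon_a^2\le CbL^{-4}$. For $a$ of the second kind, $\epsilon_a^2\le CbL^{-1-2\delta}$. Hence
$$
\int q(a)\epsilon_a^2\,da=o(L^{-2}).
$$

Let $f=\mu*\varphi$ and $f_0=q*\varphi_{\bar b}$. Then $f=(1+o(1))f_0$ uniformly, so $\mu$ has mass $1+o(1)$. Also,
$$
|f'-f_0'|(x)\le\int q(a)\varphi_{\bar b}(x-a)\,\epsilon_a\big(1+|x-a|/\bar b^2\big)\,da .
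$$
By the Cauchy–Schwarz inequality, $\int(f'-f_0')^2/f_0\le4\int q(a)\epsilon_a^2\,da=o(L^{-2})$. Since $\int f_0'^2/f_0\le\int q'^2/q$, the normalized prior satisfies
$$
\mathsf J(\mu)\le(1+o(1))4\pi^2/L^2 .
$$

Every atom of $\mu_a$ outside $B$ has $|y-a|\ge b^2-1$. For a rule with values in $[0,L]$, the loss at such an atom is at most $(L+|y-a|)^2$. These atoms contribute $O(L^2e^{-b^2/4})=o(L^{-2})$ to its Bayes risk. Hence $1-\mathsf J(\mu)\le\mathsf R(B)+o(L^{-2})$, which proves the lemma. $\square$

### D.2. Counting holes across scales

Define
$$
\gamma'=(1+2\delta)\frac{4\pi^2}{L^2},\qquad
\kappa=(1-3\delta)\frac{2\pi}{L\sqrt{\ln L}\,\ln2},\qquad
k_0=\lceil\ln^2L\rceil,\qquad\Lambda=\lceil2^{k_0}L^7\rceil .
$$

**Lemma D.2.** *Let $L$ be large. Suppose a finite set $H\subset[0,1]$ satisfies $\mathsf R(sH)\le1-\gamma'$ for all $1\le s\le\Lambda/2$. Then $H$ meets fewer than $\Lambda^{1-\kappa}$ of the $\Lambda$ cells $[(i-1)/\Lambda,i/\Lambda]$.*

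*Proof.* Suppose not. Let $B$ be the union of the cells that $H$ meets, and let $E=[0,1]\setminus B$. Then
$$
|E|\le\kappa\ln\Lambda=(1+o(1))\,\frac{1-3\delta}{1-\delta}\,\frac{k_0h_-}L . \tag{9}
$$
Call a closed interval $I\subset[0,1]$ *short* if $|I|<2^{-k_0}/L$, and *heavy* if $|E\cap I|>L^{\delta-1}|I|$.

Suppose $I$ is neither, and dilate it by $s=L/|I|$. Every point of $s(B\cap I)$ is within $s/\Lambda\le L^{-5}$ of $sH$. Apply (5) to the part of $sH$ within distance one of $sI$. This gives
$$
\mathsf R(s(B\cap I))\le1-\gamma'+O(L^{-3}).
$$
So the conclusion of Lemma D.1 fails. Its first hypothesis holds because $I$ is not heavy, and therefore its second hypothesis fails. Thus $I$ contains an interval $J$ with
$$
|J|=2|I|\ln^2L/L,\qquad|E\cap J|\ge h_-|I|/L .
$$

Start from $[0,1]$. From each interval that is neither short nor heavy, delete the interior of such a $J$, leaving at most two intervals. Discard short and heavy intervals. Repeat for $k_0$ generations. The total length lost is $o(1)$, because:

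- short intervals account for at most $1/L$;
- heavy intervals account for at most $L^{1-\delta}|E|$, which is $o(1)$ by (9);
- deleted intervals account for at most $2k_0\ln^2L/L$.

In every generation, the intervals that are split therefore have total length $1-o(1)$. The deleted intervals are disjoint, so $|E|\ge(1-o(1))k_0h_-/L$. This contradicts (9). $\square$

*Proof of Theorem 4.4(a).* It suffices to treat a compact $K$ inside an orthogonal chart. Let $V_-$ and $V_+$ be the minimum and maximum of $V$ on $K$.

Consider boxes with side $\ell$ in the $\beta$ direction and side $\ell/A$ in the other directions. Divide each box into $\Lambda^d$ congruent children. Call a box *crowded* if some estimator satisfies
$$
\mathbb E_\vartheta\mathcal E_n^2\le1-\gamma'\quad\text{for all } n\in[V_-\ell^{-2},\ \Lambda^2V_+\ell^{-2}]
$$
on a subset of $K$ that meets at least $\Lambda^{d-\kappa}$ children.

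We claim that, for some $A$, no box with $\ell\le1/A$ is crowded. Otherwise take crowded boxes with $A=k$ and $\ell_k\le1/k$. Each has a column in the $\beta$ direction with at least $\Lambda^{1-\kappa}$ occupied children. Choose one point of the subset in each of these children.

Along a subsequence, the occupied positions are fixed, the points converge to some $\vartheta\in K$, and their relative $\beta$ coordinates in the box converge to a finite set $H\subset[0,1]$. Their $\eta$ differences are $o(\ell_k)$. For $1\le s\le\Lambda/2$, they realize a translate of $sH$ at the sample sizes $n_k=\lceil s^2V(\vartheta)\ell_k^{-2}\rceil$.

Lemma A.2 gives $\mathsf R(sH)\le1-\gamma'$. Since $H$ meets at least $\Lambda^{1-\kappa}$ cells, this contradicts Lemma D.2 and proves the claim.

Fix such an $A$. Consider the subset of $K$ on which $\mathbb E_\vartheta\mathcal E_n^2\le1-\gamma'$ for all $n_1\le n\le n_2$. Cover it by $O(n_1^{d/2})$ boxes with $\ell=\min\{1/A,\sqrt{V_-/n_1}\}$. Subdivide as long as $\Lambda^2V_+\ell^{-2}\le n_2$. Each step multiplies the number of occupied boxes by at most $\Lambda^{d-\kappa}$. The subset is therefore covered by at most
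$$
Cn_1^{d/2}(n_2/n_1)^{(d-\kappa)/2}
$$
sets of diameter at most $Cn_2^{-1/2}$. Its volume is at most $C(n_1/n_2)^{\kappa/2}$.

Letting $n_2\to\infty$ shows that $F(K,n_1,1-\gamma')$ has upper box dimension at most $d-\kappa$. By (7), $\{r<1-\gamma'\}$ has packing dimension, and hence Hausdorff dimension, at most $d-\kappa$.

Finally, define $L$ by $\gamma=(1+3\delta)4\pi^2/L^2$. Then $\gamma>\gamma'$, and $\kappa/\kappa(\gamma)\to(1-3\delta)/\sqrt{1+3\delta}$ as $\gamma\to0$. Taking $\delta$ small proves (a). $\square$

### D.3. Larger holes act as boundaries

**Lemma D.3.** *Suppose every closed interval of length $L+1$ contains a point at distance at least $h_+/2$ from the nonempty compact set $H$. Then*
$$
\mathsf R(H)\le1-(1-o(1))4\pi^2/L^2 .
$$

*Proof.* Put $a=(1+\delta/2)\pi$. The first Dirichlet eigenvalue of $[-a,a]$ is $\pi^2/(4a^2)<1/4$. Hence there is a real, even Schwartz function $\psi$ with Fourier transform supported in $[-a,a]$ and
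$$
\int x^2\psi^2<\tfrac14\int\psi^2 .
$$
Let $M$ be the positive multiple of $(1/4-x^2)\psi(x)^2$ with integral one. Then $M\le0$ for $|x|\ge1/2$, and $\hat M$ is supported in $[-2a,2a]$.

Define $k$ by $\hat k(t)=\hat M(h_+t)e^{t^2/2}$. Then $\int k=1$ and $k*\varphi=h_+^{-1}M(\cdot/h_+)$. The support of $\hat k$ lies in $[-\Omega,\Omega]$, where
$$
\Omega=\frac{1+\delta/2}{1+\delta}\sqrt{\ln L}.
$$
Five integrations by parts in the inversion formula give
$$
|k(x)|\le CQ(1+|x|)^{-5},\qquad Q:=\Omega^6e^{\Omega^2/2}=o(\sqrt L).
$$

By hypothesis, we can choose points $(a_j)_{j\in\mathbb Z}$ at distance at least $h_+/2$ from $H$, with $1\le a_{j+1}-a_j\le L+2$. Let $\mu$ be a prior on $H$, and put
$$
f=\mu*\varphi,\qquad u=\sqrt f,\qquad\mathcal D=\int u'^2=\mathsf J(\mu)/4,\qquad\mathcal U=\sum_ju(a_j)^2<\infty .
$$
The sign of $M$ gives $\int k(x-a_j)f(x)\,dx\le0$. Therefore
$$
f(a_j)\le\int k(x-a_j)\{f(a_j)-f(x)\}\,dx\le CQ\int(1+|x-a_j|)^{-4}|f'(x)|\,dx .
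$$
The weight $\omega(x)=\sum_j(1+|x-a_j|)^{-4}$ is bounded. Summing over $j$ and using $f'=2uu'$ gives
$$
\mathcal U\le CQ\Big(\int\omega u^2\Big)^{1/2}\mathcal D^{1/2}.
$$
In the $j$th term of $\int\omega u^2$, use
$$
u(x)^2\le2u(a_j)^2+2|x-a_j|\,\Big|\int_{a_j}^xu'^2\Big| .
$$
Fubini's theorem and the boundedness of $\sum_j(1+|x-a_j|)^{-2}$ give $\int\omega u^2\le C(\mathcal U+\mathcal D)$. It follows that $\mathcal U\le CQ^2\mathcal D$.

Let $\bar u$ be the piecewise linear interpolant of $u$ at the points $a_j$. Wirtinger's inequality on each interval gives $\|u-\bar u\|_2\le(L+2)\pi^{-1}\sqrt{\mathcal D}$. Also, $\|\bar u\|_2^2\le(L+2)\,\mathcal U$. Thus
$$
1=\|u\|_2\le\Big\{\frac{L+2}\pi+CQ\sqrt{L+2}\Big\}\sqrt{\mathcal D}=(1+o(1))\frac L\pi\sqrt{\mathcal D}.
$$
Hence $\mathsf J(\mu)\ge(1-o(1))4\pi^2/L^2$ for every $\mu$. Lemma A.1 completes the proof. $\square$

*Proof of Theorem 4.4(b).* Define $L$ by $\gamma=(1-2\delta)4\pi^2/L^2$, and put $p=h_+/L$. For any $s>0$, take the first generation of $sD_p$ whose intervals have length at most $L$. The gaps between them are longer than $pL=h_+$. Their open $h_+/2$-neighborhoods are therefore disjoint intervals of length at most $L+1$.

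Lemma D.3 applies uniformly in $s$ and gives $v(p)<1-\gamma$ for small $\gamma$. By Lemma C.1 and (3), some estimator has $r\le1-\gamma$ on a compact set of codimension $(1+o(1))p/\ln2$, and $r=1$ elsewhere. The ratio of this codimension to $\kappa(\gamma)$ tends to $(1+\delta)/\sqrt{1-2\delta}$. Taking $\delta$ small proves (b). $\square$

## E. Proof of Corollary 4.5

Direct substitution gives $(P_s)_t=P_{s+t}$, so the curves partition the model. Put $m_t(W)=\mathbb E_{P_t}(Y\mid W)$ and $\beta(t)=\mathbb E_{P_t}Y$. The scores of a labeled and an unlabeled observation are
$$
Y-m_t(W)+\rho\{m_t(W)-\beta(t)\}\qquad\text{and}\qquad\rho\{m_t(W)-\beta(t)\}.
$$
Since $N/n\to(1-\rho)/\rho$, the total information divided by $n$ tends to
$$
\mathbb E_{P_t}\operatorname{Var}(Y\mid W)+\rho\operatorname{Var}_{P_t}m_t(W)=V(P_t)>0 .
$$
The covariance of $Y$ with the labeled score gives $\beta'(t)=V(P_t)$. The information bound of the one-dimensional model is therefore $V(P_t)$ at every $t$.

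Because $Y$ is bounded, the log-densities have derivatives of every order in $t$ that are bounded locally uniformly. Conditions 1 and 2 of Assumption 4.1 follow by Taylor's formula and Lindeberg's theorem. Appendices B.1, C.1 and D.2 use only these conditions, and applying them with $d=1$ proves the corollary. $\square$
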